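# Distributional regression: a short proof of the CRPS-error bound for model fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric models for a conditional distribution are often fitted by minimizing the empirical Continuous Ranked Probability Score (CRPS). The main theorem of Dombry and Zaoui (2024) is an oracle inequality for this procedure under sub-Gaussian assumptions. We give a short, self-contained proof with the same constants and the same sample size condition. It needs no $\epsilon$-net, no uniform deviation bound and no tail assumption on the response.

One correction is unavoidable: sub-Gaussianity of the absolute moment of the forecast must be understood without centering. With the centered definition printed in their appendix, the theorem is false, as a two-point example shows. Under that definition, we recover the inequality by changing either the constant or the sample size condition.

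## 1 Introduction

**Motivation and related literature.** In distributional regression, a sample of pairs $(X_i,Y_i)$ is used to predict the whole law of a real response $Y$ given co-variates $X$. Predictions are commonly assessed by the CRPS (Matheson and Winkler, 1976; Gneiting and Raftery, 2007). This score also serves as the training criterion for EMOS (Gneiting et al., 2005) and distributional regression networks (Rasp and Lerch, 2018). Minimax rates are studied by Pic et al. (2023) and Kunkel et al. (2026), and networks trained with the related energy score by Chen et al. (2026).

For a Lipschitz model with $K$ parameters, Dombry and Zaoui (2024, Theorem 1) bound the estimation error at the rate $\sqrt{K\log n/n}$. Their proof, the only one we know, has two halves. The first derives sub-Gaussianity of each score from the kernel representation of the CRPS and from rules for absolute values, sums and domination of sub-Gaussian variables. The second bounds the uniform deviation of the empirical risk through Hoeffding's inequality, a covering number estimate and a union bound.

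**Contributions.** We simplify both halves.

- We work with the difference of two scores, which has a bound free of $Y$. One convexity inequality then replaces the sub-Gaussian rules, and the tail assumption on $Y$ disappears.
- We bound the probability that the estimator is bad and lies in a given small ball, and integrate over the center of the ball. This replaces the uniform deviation bound, the net and the covering estimate.

Beyond calculus, the proof uses only the inequalities of Cauchy–Schwarz, Jensen and Markov, and Fubini's theorem. It also avoids the domination rule, which fails for the centered definition of sub-Gaussianity. Under that definition the original statement is itself false, so we do not prove it verbatim. We prove it with unchanged constants under the uncentered definition, and also in every case where the original claim about the scores is valid.

Several ideas are borrowed. The Lipschitz property of the CRPS is in Dombry and Zaoui (2024), and is reproved here. Subtracting a reference loss is classical in M-estimation (Huber, 1967; see also Balázs et al., 2016). Averaging over a ball around the estimator is familiar in PAC-Bayesian analysis (Grünwald and Mehta, 2020; Alquier, 2024), and rests on the same volume ratio as the usual covering estimate.

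**Structure of the paper.** Section 2 sets the notation. Section 3 states the oracle inequality (Theorem 1), compares it with the original statement, and adds a bound without tail assumptions (Theorem 2). Section 4 gives examples. Appendix A contains the complete proof of Theorem 1, which does not depend on the complements proved in Appendices B and C.

## 2 Background on distributional regression and main goal

### 2.1 The CRPS and the Wasserstein distance

We identify a probability measure $F$ on $\mathbb R$ with its c.d.f., and consider only measures for which $m_1(F)=\int|y|\,F(dy)$ is finite. The CRPS and the Wasserstein distance of order one are given by

$$S(F,y)=\int_{\mathbb R}\big(F(z)-\mathbf 1_{\{y\le z\}}\big)^2dz,\qquad W_1(F,G)=\int_{\mathbb R}|F(z)-G(z)|\,dz.$$

For the second formula, see Bobkov and Ledoux (2019). With $\delta_a$ the Dirac mass at $a$, we have $S(\delta_a,y)=|y-a|$ and $W_1(F,\delta_0)=m_1(F)$.

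### 2.2 Model fitting

Let $(X,Y)$ take values in $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$, and let $\mathcal D_n=(X_i,Y_i)_{1\le i\le n}$ consist of independent copies. A model assigns a distribution $F_{\theta,x}$, measurable in $x$, to each $\theta\in\Theta\subset\mathbb R^K$. Set

$$\ell_\theta=S(F_{\theta,X},Y),\qquad M_\theta=m_1(F_{\theta,X}).$$

Throughout, $Y$ and each $M_\theta$ are integrable, so that the risks

$$\mathcal R(F_\theta)=\mathbb E[\ell_\theta],\qquad \hat{\mathcal R}_n(F_\theta)=\frac1n\sum_{i=1}^nS(F_{\theta,X_i},Y_i)$$

are finite. Let $\hat\theta_n$ be any measurable minimizer of $\hat{\mathcal R}_n(F_\theta)$ over $\Theta$.

**Goal:** bound by elementary means the estimation error
$$\Delta_n=\mathcal R(F_{\hat\theta_n})-\inf_{\theta\in\Theta}\mathcal R(F_\theta).$$

## 3 Main results

### 3.1 Estimation error in model fitting

**Assumption 1** (uncentered sub-Gaussianity). For some $\beta>0$, we have $\mathbb E[\cosh(\lambda M_\theta)]\le e^{\lambda^2\beta^2/2}$ for all $\lambda\in\mathbb R$ and $\theta\in\Theta$.

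This is weaker than the usual Orlicz condition $\mathbb E[e^{M_\theta^2/\beta^2}]\le2$ (Vershynin, 2018, Definition 2.5.6), as shown in Appendix B. The second assumption is that of Dombry and Zaoui.

**Assumption 2** (regularity). The set $\Theta$ is compact and lies in the closed Euclidean ball $B(0,R)$, with $R>0$. For some $L>0$, we have $W_1(F_{\theta,x},F_{\theta',x})\le L\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$ and $x\in\mathcal X$.

We say that *the oracle inequality holds with constant $c_\beta$* if

$$\Delta_n\le\sqrt{\frac{c_\beta\log(2n^K/\delta)}{n}}\quad\text{with probability at least }1-\delta\tag{1}$$

for every $\delta\in(0,1)$ and every $n$ such that

$$n\log(2n^K/\delta)\ge(48LR)^2/c_\beta.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $n\ge1$ and $t>0$,*

$$\mathbb P(\Delta_n>t)\le\Big(\frac{44LR}{t}\Big)^K\exp\Big(-\frac{nt^2}{64\beta^2}\Big).\tag{3}$$

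*In particular, the oracle inequality holds with any constant $c_\beta\ge64\beta^2$.*

Integrating the tail recovers the original bound in expectation.

**Corollary 1.** *Under the same assumptions, if $c_\beta\ge64\beta^2$ and $n\log(2n^K)\ge(48LR)^2/c_\beta$, then*
$$\mathbb E[\Delta_n]\le2\sqrt{c_\beta\log(2n^K)/n}.$$

### 3.2 Comparison with the original statement

Dombry and Zaoui assume, besides Assumption 2, that $Y$ is $\beta_1$-sub-Gaussian and that every $M_\theta$ is $\beta_2$-sub-Gaussian. They state the oracle inequality with

$$c_\beta=64(\beta_1^2+\beta_2^2).\tag{4}$$

If sub-Gaussianity is read as in Assumption 1, this follows from Theorem 1 with $\beta=\beta_2$, and the condition on $Y$ is superfluous.

Their appendix, however, defines a $b$-sub-Gaussian variable $\xi$ by $\mathbb E[e^{\lambda(\xi-\mathbb E\xi)}]\le e^{\lambda^2b^2/2}$ for all $\lambda$. We call this the *centered sense*. Their literal hypothesis is therefore the following.

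**Assumption 3** (centered sub-Gaussianity). In the centered sense, $Y$ is $\beta_1$-sub-Gaussian and every $M_\theta$ is $\beta_2$-sub-Gaussian.

**Proposition 1.** *For every odd $n$, there are a model and a law of $(X,Y)$ satisfying Assumption 2 with $K=L=R=1$, and Assumption 3 for all $\beta_1,\beta_2>0$, such that $\mathbb P(\Delta_n=n^{-1/2})\ge3/16$.*

Take $\delta=1/8$ and an odd $n>48^2$, and choose $\beta_1,\beta_2$ so that $48^2/n\le c_\beta\log(16n)<1$. Then (2) holds and (1) fails, so the literal statement is false.

The faulty step is their Proposition 3(iii), according to which a nonnegative variable inherits the centered sub-Gaussian parameter of any variable dominating it. A constant upper bound already contradicts this. The next result shows what remains true.

**Proposition 2.** *Let Assumption 2 hold and let $c_\beta$ be given by (4).*

1. *If $\mathbb E[e^{M_\theta^2/\beta_2^2}]\le2$ for all $\theta$, the oracle inequality holds with constant $c_\beta$.*
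2. *If every $\ell_\theta$ is $\sqrt{2(\beta_1^2+\beta_2^2)}$-sub-Gaussian in the centered sense, it holds with constant $c_\beta$.*
3. *Under Assumption 3, it holds with constant $c_\beta+64\mu^2$, where $\mu=\sup_\theta\mathbb E[M_\theta]<\infty$.*

The hypothesis of item 2 is the only consequence that the original proof draws from Assumption 3. Our argument thus covers every case in which that proof is valid.

### 3.3 Beyond sub-Gaussianity

One can also keep both the literal hypotheses and the constant (4), and change only how large $n$ must be.

**Theorem 2.** *Under Assumption 2 alone, for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta_n\le16LR\sqrt{\frac{\log(8^K/\delta)}{n}}.$$

*Hence (1) holds for any $c_\beta>0$ once $\log(2n^K/\delta)\ge(16LR)^2\log(8^K/\delta)/c_\beta$.*

This threshold on $n$ is exponential in $1/c_\beta$. Under Assumption 3 it has to be: by Proposition 1, inequality (1) can fail with $\delta=1/8$ for every odd $n<e^{1/c_\beta}/16$.

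The order of the bound in Theorem 2 is a standard consequence of chaining (Dudley, 1967), and we claim no novelty for it. Our proof uses a random chain, in the spirit of Zhou et al. (2022), built from shrunken balls like the shrunken simplex of Blum and Kalai (1999).

## 4 Examples

Let $F_{\theta,x}$ be the law of $a(x;\theta)+b(x;\theta)\xi$, where $\xi$ is a fixed integrable variable. Suppose that $\Theta$ is compact, and that $a$ and $b$ are bounded and Lipschitz in $\theta$, uniformly in $x$. Coupling two forecasts through the same $\xi$ gives Assumption 2. Since $\cosh u\le e^{u^2/2}$, Assumption 1 holds for any positive $\beta\ge\sup|a|+\mathbb E|\xi|\sup|b|$.

This covers EMOS and distributional regression networks with bounded co-variates, a compact parameter set and a Lipschitz activation. The response only needs to be integrable.

## 5 Conclusion

The oracle inequality for CRPS minimization follows from a bound on score differences, a Chernoff bound at one parameter, and an integration over balls. The tails of the response play no role. The original constants are valid when the assumption controls the size of the absolute moment of the forecast. Controlling only its fluctuations is not enough.

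## A Proof of the results of Section 3.1

### Proof of Theorem 1

**Step 1: score differences.** For $a,b\in[0,1]$, we have $|a^2-b^2|\le2|a-b|$ and $a^2\le a$. Take $a=|F(z)-\mathbf 1_{\{y\le z\}}|$ and $b=|G(z)-\mathbf 1_{\{y\le z\}}|$, and integrate in $z$:

$$|S(F,y)-S(G,y)|\le2W_1(F,G),\qquad S(F,y)\le W_1(F,\delta_y)\le|y|+m_1(F).\tag{5}$$

With $F=\delta_0$, the first bound gives $S(G,y)\ge|y|-2m_1(G)$. Subtracting this from the second yields $S(F,y)-S(G,y)\le m_1(F)+2m_1(G)$. By Cauchy–Schwarz and symmetry in $F,G$,

$$\big(S(F,y)-S(G,y)\big)^2\le5\big(m_1(F)^2+m_1(G)^2\big).\tag{6}$$

By (5) and Assumption 2, both risks are $2L$-Lipschitz in $\theta$. Thus $\mathcal R$ has a minimizer $\theta^*$, and $\Delta_n\le4LR$. The process

$$Z_n(\theta)=\big(\mathcal R(F_\theta)-\mathcal R(F_{\theta^*})\big)-\big(\hat{\mathcal R}_n(F_\theta)-\hat{\mathcal R}_n(F_{\theta^*})\big)$$

is $4L$-Lipschitz, and $Z_n(\hat\theta_n)\ge\Delta_n$ by the definition of $\hat\theta_n$.

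**Step 2: one fixed parameter.** Fix $\theta\in\Theta$ and put $D=\ell_\theta-\ell_{\theta^*}$. The function $v\mapsto\cosh\sqrt v=\sum_k v^k/(2k)!$ is increasing and convex on $[0,\infty)$. Hence (6) and Assumption 1 give

$$\mathbb E\cosh(\lambda D)\le\tfrac12\mathbb E\cosh(\sqrt{10}\,\lambda M_\theta)+\tfrac12\mathbb E\cosh(\sqrt{10}\,\lambda M_{\theta^*})\le e^{5\lambda^2\beta^2}.$$

By Jensen's inequality and $pq\le(p+q)^2/4$,

$$\mathbb E\,e^{\lambda(\mathbb ED-D)}\le\mathbb E\,e^{\lambda D}\;\mathbb E\,e^{-\lambda D}\le\big(\mathbb E\cosh(\lambda D)\big)^2\le e^{10\lambda^2\beta^2}.\tag{7}$$

Now $nZ_n(\theta)$ is a sum of $n$ independent copies of $\mathbb ED-D$. For $s>0$, Markov's inequality with $\lambda=s/(20\beta^2)$ gives

$$\mathbb P\big(Z_n(\theta)>s\big)\le e^{-n\lambda s+10n\lambda^2\beta^2}=e^{-ns^2/(40\beta^2)}.\tag{8}$$

**Step 3: integration over balls.** Since $\Delta_n\le4LR$, we may assume $t<4LR$. Put $\epsilon=t/(40L)<R/10$ and, for $u\in\mathbb R^K$,

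$$A_u=\{\Delta_n>t,\ \|\hat\theta_n-u\|\le\epsilon\}.$$

This event is empty if the closed ball $B(u,\epsilon)$ misses $\Theta$, in particular if $\|u\|>R+\epsilon$. Otherwise, fix any nonrandom $\theta\in\Theta\cap B(u,\epsilon)$. On $A_u$ we have $\|\theta-\hat\theta_n\|\le2\epsilon$, so $Z_n(\theta)>t-8L\epsilon=4t/5$. By (8), $\mathbb P(A_u)\le e^{-nt^2/(64\beta^2)}$, because $40\,(5/4)^2\le64$.

Fubini's theorem now gives

$$\mathbb P(\Delta_n>t)\operatorname{vol}B(0,\epsilon)=\int_{\mathbb R^K}\mathbb P(A_u)\,du\le e^{-nt^2/(64\beta^2)}\operatorname{vol}B(0,R+\epsilon).$$

Since $(R+\epsilon)/\epsilon\le44LR/t$, this proves (3).

Finally, let $t$ be the right-hand side of (1). Condition (2) says that $48LR/t\le n$, so the bound in (3) is at most $n^Ke^{-nt^2/c_\beta}=\delta/2$. ∎

### Proof of Corollary 1

Let $t_0=\sqrt{c_\beta\log(2n^K)/n}\ge48LR/n$. By (3), $\mathbb P(\Delta_n^2>v)\le n^Ke^{-nv/c_\beta}$ for $v\ge t_0^2$. Integrating in $v$ gives $\mathbb E[\Delta_n^2]\le t_0^2+c_\beta/(2n)\le2t_0^2$, and Jensen's inequality concludes. ∎

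## B Proof of the results of Section 3.2

### Proof of Proposition 1

Let $\eta=1/(2\sqrt n)$, $Y=1$ and $\mathbb P(X=\pm1)=(1\pm\eta)/2$. Take $\mathcal X=\mathbb R$ and $\Theta=\{-1,1\}$, with $F_{\theta,x}=\delta_\theta$ for $x\ge0$ and $F_{\theta,x}=\delta_{-\theta}$ for $x<0$. Assumption 2 holds with $K=L=R=1$. Since $Y$ and $M_\theta=1$ are constant, Assumption 3 holds for all $\beta_1,\beta_2>0$.

Here $\ell_\theta=1-\theta X$ and $\mathcal R(F_\theta)=1-\theta\eta$. On $A=\{\sum_iX_i<0\}$, we therefore have $\hat\theta_n=-1$ and $\Delta_n=2\eta=n^{-1/2}$.

Let $P$ be the law of $(X_1,\dots,X_n)$ and $Q$ the uniform law on $\{-1,1\}^n$. As $n$ is odd, $Q(A)=1/2$. By Cauchy–Schwarz,

$$\frac14=Q(A)^2\le P(A)\sum_{x\in\{-1,1\}^n}\frac{Q(x)^2}{P(x)}=P(A)(1-\eta^2)^{-n}.$$

Hence $P(A)\ge(1-n\eta^2)/4=3/16$. ∎

### Proof of Proposition 2

1. Expanding $\mathbb E[e^{M_\theta^2/\beta_2^2}-1]\le1$ gives $\mathbb E[M_\theta^{2k}]\le k!\,\beta_2^{2k}$ for $k\ge1$. Since $(2k)!\ge2^k(k!)^2$,
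$$\mathbb E\cosh(\lambda M_\theta)\le\sum_{k\ge0}\frac{(\lambda\beta_2)^{2k}}{2^kk!}=e^{\lambda^2\beta_2^2/2}.$$
Theorem 1 applies with $\beta=\beta_2$.

2. The proof of Theorem 1 uses Assumption 1 only to obtain $\mathbb E\,e^{\lambda(\mathbb ED-D)}\le e^{10\lambda^2\beta^2}$. Here this holds with $\beta^2=\beta_1^2+\beta_2^2$, because Cauchy–Schwarz gives
$$\mathbb E\,e^{\lambda(\mathbb ED-D)}\le\Big(\mathbb E\,e^{-2\lambda(\ell_\theta-\mathbb E\ell_\theta)}\;\mathbb E\,e^{2\lambda(\ell_{\theta^*}-\mathbb E\ell_{\theta^*})}\Big)^{1/2}\le e^{4\lambda^2\beta^2}.$$

3. Assumption 2 gives $|M_\theta-M_{\theta'}|\le2LR$, so $\mu<\infty$. Averaging the centered bounds at $\lambda$ and $-\lambda$ yields
$$\mathbb E\cosh(\lambda M_\theta)\le\cosh(\lambda\mu)\,e^{\lambda^2\beta_2^2/2}\le e^{\lambda^2(\mu^2+\beta_2^2)/2}.$$
Theorem 1 applies with $\beta^2=\mu^2+\beta_2^2$. ∎

## C Proof of the result of Section 3.3

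### Proof of Theorem 2

Step 1 of Appendix A does not use Assumption 1, and we keep its notation. Following McShane (1934), extend the loss to $B=B(0,R)$ by

$$\ell_u=\min_{\theta\in\Theta}\big(\ell_\theta+2L\|u-\theta\|\big).$$

This function is $2L$-Lipschitz in $u$ and agrees with the original loss on $\Theta$. It extends $Z_n$ to a $4L$-Lipschitz process on $B$ with $Z_n(\theta^*)=0$.

Let $U_1,U_2,\dots$ be uniform on $B$, independent of each other and of $\mathcal D_n$. For $k\ge1$, set

$$V_0=\theta^*,\qquad V_k=(1-2^{-k})\hat\theta_n+2^{-k}U_k,\qquad T_k=2^k\big(Z_n(V_k)-Z_n(V_{k-1})\big).$$

All $V_k$ lie in $B$, and $\|V_k-V_{k-1}\|\le4R\,2^{-k}$. For $k=1$ this bound is the diameter of $B$, and for $k\ge2$ the difference equals $2^{-k}(\hat\theta_n+U_k-2U_{k-1})$. Since $V_k\to\hat\theta_n$,

$$\Delta_n\le Z_n(\hat\theta_n)=\sum_{k\ge1}2^{-k}T_k.$$

Fix $\lambda>0$. For nonrandom $u,v\in B$ with $\|u-v\|\le4R\,2^{-k}$, the variable $D=2^k(\ell_v-\ell_u)$ satisfies $|D|\le8LR$. The first two inequalities of (7), the bound $\cosh w\le e^{w^2/2}$ and independence give

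$$\mathbb E\,e^{n\lambda2^k(Z_n(v)-Z_n(u))}\le e^{64nL^2R^2\lambda^2}.$$

Let $\nu_0=\delta_{\theta^*}$, and let $\nu_k$ be the uniform law on $B$ for $k\ge1$. Given $\mathcal D_n$, the $V_k$ are independent, and $V_k$ has density at most $2^{kK}$ with respect to $\nu_k$. The conditional density of $(V_{k-1},V_k)$ with respect to $\nu_{k-1}\otimes\nu_k$ is thus at most $2^{(2k-1)K}\mathbf 1_{\{\|u-v\|\le4R2^{-k}\}}$. By Fubini's theorem,

$$\mathbb E\,e^{n\lambda T_k}\le2^{(2k-1)K}e^{64nL^2R^2\lambda^2}.$$

As $\sum_{k\ge1}2^{-k}=1$ and $\sum_{k\ge1}(2k-1)2^{-k}=3$, convexity of the exponential yields

$$8^{-K}\,\mathbb E\,e^{n\lambda\Delta_n}\le\sum_{k\ge1}2^{-k}\,2^{-(2k-1)K}\,\mathbb E\,e^{n\lambda T_k}\le e^{64nL^2R^2\lambda^2}.$$

Markov's inequality with $\lambda=t/(128L^2R^2)$ gives $\mathbb P(\Delta_n>t)\le8^Ke^{-nt^2/(16LR)^2}$. Setting this equal to $\delta$ proves the first claim, and the second follows by comparison with (1). ∎
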